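# Certifying the primal and dual equations in proximal audits of clinician bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximal audit of clinician bias relies on two linear systems, the primal and dual equations, having solutions. Each has an unknown coefficient matrix whose rank is at most the dimension $r$ of the hidden health state. Passing a test of solvability only means that no violation was detected. We ask how small a violation $n$ patients can rule out when the model is correct. We determine the answer up to constants, for every $r$ and for proxy dimensions up to $n$. With $d$ proxies of each kind, it is

$$\frac{d^{(4r+1)/(8r+4)}}{\sqrt n\,\min\{r,\log(ed)\}}.$$

A single hidden dimension therefore raises the familiar chi-squared rate $d^{1/4}/\sqrt n$ to $d^{5/12}/\sqrt n$, and every further dimension raises the exponent again. The rate is attained by a closed-form upper confidence bound that is valid in finite samples. It does not need to know $r$, the strength of the proxies, or the norm of the solution. The matching lower bound holds within the causal model.

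*Keywords:* Proximal causal inference, hidden mediators, overidentification, minimax testing

## 1. Introduction

A diagnosis can depend on a patient's race, sex or income because the attribute affects health, or because it affects the clinician's judgement. Liu, Altman and Syrgkanis [1] separate these two paths without observing health. They treat health as a hidden mediator measured by two sets of proxies, and their estimate of the direct effect requires two linear systems to be solvable. They test each system with a $\chi^2$ statistic and delete proxies until both tests pass. In the UK Biobank they start from 65 and 196 proxies, whose cross-covariance they estimate to have rank four.

However, a passed test shows at best that a system is close to solvable, and it leaves open how close. The coefficient matrix is estimated and rank deficient. A singular value that is lost in the sampling noise may be exactly what makes the system solvable.

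In this work, we ask: *when the model is correct, how small a violation of these equations can the data rule out, and how does this depend on the dimension of the hidden health state?* We construct an upper confidence bound on the violation, which we call a certificate. We then prove that no certificate and no test can improve on its worst-case rate by more than a constant factor. The constants do not depend on the sample size, the numbers of proxies, or the dimension of the mediator.

*Scope:* The results are theoretical. We do not reanalyze the UK Biobank data.

## 2. Method

### 2.1. Background

#### 2.1.1. Overview

In the model of [1], $D$ is a binary attribute, $Y$ a diagnosis, $M\in\mathbb R^r$ the hidden health state, and $W$ a set of confounders. The proxies $X\in\mathbb R^{p_X}$ and $Z\in\mathbb R^{p_Z}$ satisfy $X\perp D\mid M,W$ and $Z\perp (X,Y)\mid D,M,W$. The means $\mathbb E[X\mid M,W]$ and $\mathbb E[Y\mid D,M,X,W]$ are linear apart from functions of $W$, and the loading matrix of $X$ on $M$ has full column rank. After $W$ is partialled out, the two systems are

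$$\mathbb E[(Y-X^\top h-D\theta)(Z;D)]=0\quad\text{(primal)},\qquad \mathbb E[(D-Z^\top\gamma)X]=0\quad\text{(dual)}.$$

Partialling out $D$ removes $\theta$ from the primal. Both systems are then linear instrumental variable equations whose matrix has rank at most $r$.

We therefore study a generic outcome $Y$, regressor $X\in\mathbb R^p$ and instrument $Z\in\mathbb R^q$, observed $n$ times independently. The primal has $(p,q)=(p_X,p_Z)$ and the dual has $(p,q)=(p_Z,p_X)$. Define

$$\Sigma=\mathbb E[ZX^\top],\qquad v=\mathbb E[ZY],\qquad \Delta(P)=\min_h\|v-\Sigma h\|.$$

The *violation* $\Delta$ is the Euclidean version of the score that guides proxy selection in [1].

Let $\mathcal P$ be the set of laws with $\mathbb E\exp\{(a^\top(Y;X;Z))^2/16\}\le2$ for all unit vectors $a$. For $r\ge1$ and $B\ge1$, the correctly specified laws are

$$\mathcal P_0(r,B)=\{P\in\mathcal P:\ \operatorname{rank}\Sigma\le r,\ \ v=\Sigma h\text{ for some }\|h\|\le B\}.$$

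We assume no lower bound on the singular values of $\Sigma$.

Throughout, $1\le p\le n$ and $2\le q\le n$, and the level $\alpha\in(0,1/2)$ is fixed. Positive constants $c,C$ depend only on $\alpha$ and may change from line to line. Put $m=\min(p,q)$, $\ell=\log(em)$ and

$$\varepsilon=\frac{(pq)^{1/4}}{\sqrt n},\qquad \rho_r=\max\{p^{-1/(8r+4)},\,q^{-1/(8r)}\},\qquad \delta_r=\frac{\varepsilon\rho_r}{\min(r,\ell)}.\tag{1}$$

Note that $m^{-1/(8r)}\le\rho_r\le1$.

#### 2.1.2. Related works

Proximal identification goes back to Miao, Geng and Tchetgen Tchetgen [2]. Bennett et al. [3] use a dual equation for inference when the primal solution is not unique. Graham and Rotnitzky [4] show that such inference can fail under local perturbations, even with bounded solutions. These works assume solvability and study the causal parameter.

Overidentification tests have been extended to many instruments with a fixed number of endogenous regressors [5, 6], and are known to misbehave under rank deficiency [7]. The tests of [1] allow rank deficiency, with guarantees at a fixed law. The closest work on uniform guarantees is that of Bai et al. [8], who test the solvability of systems with unknown coefficients in growing dimension. They also show that every system whose matrix lacks full column rank is a limit of solvable ones, which is why a bound such as $B$ must appear. When $\Sigma$ is known and of low rank, the problem is one of signal detection, with rate $q^{1/4}/\sqrt n$ [9]. We know of no earlier separation rate for an unknown matrix of given rank.

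Our method follows the approach of approximating a functional by polynomials and estimating them without bias [10]. Kong and Valiant [11] and Lu [12] use polynomial or analytic filters in regression with an unknown covariance and more covariates than observations. Their rates are governed by the range of the spectrum. Ours is governed by the rank, much as rates for finite mixtures are governed by the number of components [13]. To obtain constants uniform in $r$, we need degree-$k$ moment estimates whose error grows as $C^k$, where the corresponding bound in [11] grows as $k^{O(k)}$.

Several ingredients have earlier sources:

- Bounding an atom by the Christoffel function is classical [14].
- Chebyshev polynomials with extra roots at outlying eigenvalues come from the analysis of conjugate gradients [15].
- Complex randomization removes bias in [16] and [17].
- Tilting a prior to cancel a normalizing constant is related to planting in statistical physics [18].

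### 2.2. Our method

The quantity $\Delta^2$ is the mass at zero of the spectral measure of $v$ with respect to $\Sigma\Sigma^\top$. We estimate damped moments of this measure and use them to bound that mass. We never estimate a solution $h$.

Let $N=\alpha n/8$. Take two disjoint batches of patients whose sizes are independent Poisson$(N)$ variables. If the sizes sum to more than $n$, report $\hat\Delta=\infty$. Give each patient an independent complex weight $w=2e^{\mathrm i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Then

$$\mathbb Ew=1,\qquad \mathbb Ew^j=0\quad(j\ge2).$$

For $b=1,2$, let

$$\Sigma_b=\frac1N\sum_{\text{batch }b}w_iZ_iX_i^\top,\qquad v_b=\frac1N\sum_{\text{batch }b}w_iZ_iY_i.$$

Transposes never involve conjugation. For a small constant $c_0$, set $\tau=c_0/\varepsilon$, $G=\tau^2\Sigma\Sigma^\top$ and $\hat G=\tau^2\Sigma_2\Sigma_1^\top$. Define the entire functions

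$$\varphi(\lambda)=\frac{6(\sqrt\lambda-\sin\sqrt\lambda)}{\lambda^{3/2}},\qquad f_{k,j}(\lambda)=\lambda^j\varphi(\lambda)^{2k+1}\quad(0\le j\le2k).$$

We have $\varphi(0)=1$ and $c/(1+\lambda)\le\varphi(\lambda)\le\min(1,12/\lambda)$ for $\lambda\ge0$. The moments and their estimates are

$$\mu_{k,j}=v^\top f_{k,j}(G)v,\qquad \hat\mu_{k,j}=\operatorname{Re}\,v_1^\top f_{k,j}(\hat G)v_2.$$

Write $\mu=\mu_{0,0}$ and $\hat\mu=\hat\mu_{0,0}$. In the next lemma the batches are drawn from an unlimited supply of patients.

**Lemma 1 (Moment estimates).** *There are $c,C$ such that for all $0<c_0\le c$, $P\in\mathcal P$, $0\le k\le\ell$ and $0\le j\le2k$,*

$$\mathbb E\hat\mu_{k,j}=\mu_{k,j},\qquad \operatorname{sd}(\hat\mu_{k,j})\le C^{k+1}\Big(\frac{c_0\mu}{\sqrt m}+\frac{\sqrt q}{c_0n}\Big).$$

Let $\hat H_k=(\hat\mu_{k,i+j})_{0\le i,j\le k}$ and $\hat\omega=|\hat\mu|/\sqrt m+\sqrt q/n$. For a large constant $\Lambda$, the certificate is

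$$\hat\Delta^2=\max\Big\{0,\ \min_{1\le k\le\ell}\ \inf_{a\in\mathbb R^{k+1},\,a_0=1}a^\top(\hat H_k+\Lambda^k\hat\omega I)\,a\Big\}.\tag{2}$$

When the matrix in (2) is positive definite, the infimum is the reciprocal of the top-left entry of its inverse.

**Theorem 1 (Certificate).** *The constants $c_0,\Lambda$ can be chosen, depending only on $\alpha$, so that:*

1. *For every $P\in\mathcal P$, we have $\hat\Delta\ge\Delta(P)$ with probability at least $1-\alpha$.*
2. *For every $r\ge1$, $B\ge1$ and $P\in\mathcal P_0(r,B)$, we have $\hat\Delta\le CB\delta_r$ with probability at least $1-\alpha$.*

The rate cannot be improved, even for Gaussian data and even if the analyst knows that the rank is at most $r$.

**Theorem 2 (Undetectable violations).** *For every $r\ge1$ there are two priors on centered Gaussian laws in $\mathcal P$ with the following properties. The first is supported on $\mathcal P_0(r,1)$. The second is supported on laws with $\operatorname{rank}\Sigma\le r$ and $\Delta\ge c\delta_r$. The two resulting distributions of the $n$ observations are within $\alpha$ in total variation.*

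The Appendix gives intuition and proofs.

### 2.3. Testing the primal and dual equations

**Corollary 1 (Separation rate).** *The test that rejects when $\hat\Delta>CB\delta_r$ has size at most $\alpha$ on $\mathcal P_0(r,B)$. Its power is at least $1-\alpha$ at every $P\in\mathcal P$ with $\Delta(P)>CB\delta_r$.*

*Conversely, every test of size at most $\alpha$ on $\mathcal P_0(r,1)$ has power at most $2\alpha$ at some $P\in\mathcal P$ with $\operatorname{rank}\Sigma\le r$ and $\Delta(P)\ge c\delta_r$. Every statistic that satisfies part 1 of Theorem 1 is at least $c\delta_r$ with probability at least $1-2\alpha$ under some law in $\mathcal P_0(r,1)$.*

The causal model imposes more than solvability, but this does not make either problem easier.

**Proposition 1 (Causal realization).** *For both the primal and the dual, the lower bounds in Corollary 1 persist when the null laws must come from the model of Section 2.1.1, with binary $D$, no confounders, $\dim M\le r$, $\operatorname{Cov}(M,Z)$ of full row rank, and $\theta=0$.*

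## 3. Results

### 3.1. Dependence on the mediator dimension

Table 1 evaluates (1) when there are $d$ proxies of each kind.

| Dimension $r$ | 1 | 2 | 3 | 4 | $r\ge\log(ed)$ |
|---|---|---|---|---|---|
| Order of $\sqrt n\,\delta_r$ | $d^{5/12}$ | $d^{9/20}$ | $d^{13/28}$ | $d^{17/36}$ | $d^{1/2}/\log d$ |

*Table 1. The smallest violation that can be ruled out. With a known low-rank matrix, the entry would be $d^{1/4}$.*

### 3.2. Primal versus dual

Suppose that $2\le p_X\le p_Z$, as in [1], and fix $r$. Then $\sqrt n\,\delta_r$ has order

$$p_Z^{1/4}\,p_X^{r/(4r+2)}\quad\text{(primal)},\qquad \max\big\{p_X^{1/4}\,p_Z^{r/(4r+2)},\ \ p_Z^{1/4}\,p_X^{(2r-1)/(8r)}\big\}\quad\text{(dual)}.$$

The dual rate is never the larger of the two. It changes form at $p_Z=p_X^{1+1/(2r)}$.

### 3.3. Strong proxies

The same certificate improves when the proxies are strong. Suppose that $q\ge p$, that $P\in\mathcal P_0(r,B)$ with $r\le\ell$, and that every nonzero singular value of $\Sigma$ is at least $\varepsilon$. In inequality (8) of the Appendix, take $k=r$ and the polynomial whose roots are the nonzero eigenvalues of $G$. This gives $\hat\Delta\le C^rB\,q^{1/4}/\sqrt n$ with probability at least $1-\alpha$. For fixed $r$, this is the rate for a known matrix.

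### 3.4. The regularized chi-squared test

The tests of [1] do not control size uniformly over bounded solutions. Let $D=\pm1$ be a fair coin, and let $M=D+e_1$, $Z=M+e_2$ and $X=n^{-0.4}M+e_3$, with independent standard normal errors. The dual equation holds with $\gamma=1/2$.

With the penalty $n^{-0.7}$ used in [1], the fitted coefficient is $O_p(n^{-0.8}/n^{-0.7})=o_p(1)$. The held-out moment is therefore $n^{-0.4}(1+o_p(1))$, while its estimated asymptotic variance is $O_p(1)$. The statistic diverges, so a true dual equation is rejected with probability tending to one.

## 4. Discussion

### 4.1. Limitations

First, we treat the residualized variables as observed. When the controls take finitely many values, the difference of two patients from the same cell, divided by $\sqrt2$, has exactly the required $\Sigma$ and $v$. We do not analyze residuals fitted by Lasso.

Second, the certificate uses a known sub-Gaussian scale, and we have not calibrated $c_0$ and $\Lambda$ numerically.

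Finally, the bounds match for fixed $B$ and for $p,q\le n$. We do not claim that the linear dependence on $B$ is optimal.

### 4.2. Interpretation and application of results

An auditor can report $\hat\Delta$ for each equation, computed on data that were not used to select the proxies. Its validity does not depend on the causal model being right. Theorem 2 shows that the rank matters for what such a report can establish. At rank four, the worst-case exponent $17/36$ is already close to $1/2$.

A small certificate concerns solvability only. A forbidden causal path that moves $v$ within the column space of $\Sigma$ leaves $\Delta=0$ and can still bias the estimated effect.

## Appendix A. Proofs of the main results

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. We use three standard facts.

- *Poisson Poincaré inequality* [19, Theorem 18.7]. The variance of a square-integrable function of a Poisson process is at most the integral, against the intensity, of the expected squared change caused by adding one point.
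- *Gaussian concentration.* A centered $\lambda$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le\lambda^2$ and $\mathbb Ee^f\le e^{\lambda^2/2}$.
- *Sample covariances* [20, Chapter 4]. Take $n'$ independent copies of a centered Gaussian vector in dimension $d$ with bounded covariance. With any prescribed probability below one, the sample covariance has operator-norm error $O(\sqrt{d/n'}+d/n')$.

### A.1. Proof of Lemma 1

#### A.1.1. Intuition

The complex weights kill every cumulant except the mean, so analytic functions are estimated without bias. Our functions are averages of $e^{\mathrm it\mathcal S}$, where the mean of the matrix $\mathcal S$ is real and symmetric. That mean generates a unitary flow, however large it is. Only the noise can make the exponential grow.

#### A.1.2. Proof

Constants in this subsection do not depend on $c_0\le1$. Put $L=2k+1\le3m$, $\bar m=\max(p,q)$ and $\kappa=(\bar m/m)^{1/4}$. Then $\varepsilon\kappa=\sqrt{\bar m/n}\le1$ and $\varepsilon/\kappa=\sqrt{m/n}$.

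**Step 1: reduction to exponentials.** Direct integration gives

$$\varphi(x^2)=3\!\int_0^1\!(1-t)^2\cos(tx)\,dt,\quad x\varphi(x^2)=6\!\int_0^1\!(1-t)\sin(tx)\,dt,\quad x^2\varphi(x^2)=6-6\!\int_0^1\!\cos(tx)\,dt.$$

Each of $f_{k,j}(x^2)$, $xf_{k,j}(x^2)$ and $x^2f_{k,j}(x^2)$ is a product of $L$ of these functions. It is thus the Fourier transform of a complex measure on $[-L,L]$ of total variation at most $12^L$.

Let $h=\tau^2\Sigma^\top(I+G)^{-1}v$ and $v_0=v-\Sigma h$. Then

$$\|v_0\|^2+\|h\|^2/\tau^2=v^\top(I+G)^{-1}v\le C\mu.\tag{3}$$

Put $\zeta_b=v_b-\Sigma_bh$, which has mean $v_0$. Regard vectors of $\mathbb C^q$ and $\mathbb C^p$ as elements of $\mathbb C^q\oplus\mathbb C^p$, and let

$$\mathcal S=\begin{pmatrix}0&\Sigma_2\\ \Sigma_1^\top&0\end{pmatrix}.$$

Then $v_2=\zeta_2+\mathcal Sh$ and $v_1=\zeta_1+\mathcal S^\top h$. So $v_1^\top f_{k,j}(\hat G)v_2=v_1^\top f_{k,j}(\tau^2\mathcal S^2)v_2$ is a sum of four integrals, against measures of total variation at most $12^L$, of

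$$F_t=u_1^\top e^{\mathrm it\mathcal S}u_2,\qquad u_b\in\{\zeta_b,\,h/\tau\},\quad |t|\le L\tau.$$

By Minkowski's inequality, it suffices to prove the variance bound for $F_t$.

**Step 2: noise bounds and unbiasedness.** Let $\Xi_b=\Sigma_b-\Sigma$. For real unit vectors $a,a'$, the real and imaginary parts of $a^\top\Xi_ba'$ are centered compound Poisson sums with sub-exponential marks. Their log moment generating functions at $\lambda$ are at most $C\lambda^2/n$ for $|\lambda|\le cn$.

Restrict $\Xi_b$ on both sides to fixed real subspaces of dimension at most $d$, where $m\le d\le2n$. A net argument [20, Section 4.4] bounds the $L^s$ norm of its operator norm, for every $s\ge1$, by

$$C\Big(\sqrt{\tfrac{d+s}n}+\tfrac{d+s}n\Big)\le C\sqrt{d/n}\,(1+s/m).\tag{4}$$

The same bound holds for $(\zeta_b-v_0)/(1+\|h\|)$.

A joint cumulant of order $i\ge2$ of the entries of $(\Sigma_b,v_b)$ contains the factor $\mathbb Ew^i=0$. The batches are independent. Hence the mean of any polynomial in these entries is its value at the means.

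Since $L\tau\le3c_0n$, the variable $\|v_1\|\|v_2\|e^{L\tau\|\mathcal S\|}$ is integrable for small $c_0$. Up to the factor $12^L$, it dominates the power series of our estimate. Taking expectations term by term proves unbiasedness.

**Step 3: growth of the exponential.** Call the summand of dimension $\bar m$ *large*, taking $\mathbb C^q$ if $p=q$, and call the other *small*. With the large summand first, both $\mathcal S$ and $\mathcal S^\top$ have the form

$$\begin{pmatrix}0&\Sigma_0+\Xi\\(\Sigma_0+\Xi')^\top&0\end{pmatrix}.$$

Here $\Sigma_0$ is $\Sigma$ or $\Sigma^\top$, and $\Xi,\Xi'$ are the two independent errors. Let $\Pi$ be the orthogonal projection onto the span of the columns of $\Sigma_0$ and whichever of $v_0,h$ lies in the large summand. Its rank is at most $m+1$. Put

$$\eta=\varepsilon+\|\Pi\Xi\|+\|\Pi\Xi'\|+\|\Xi'^\top(I-\Pi)\Xi\|^{1/2},\qquad \beta=1+\frac{\|\Xi\|+\|\Xi'\|}\varepsilon.$$

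Given $\Xi'$, the columns of $(I-\Pi)\Xi'$ lie in the span of $2m$ real vectors. So (4) gives

$$\|\eta\|_{L^s}\le C\varepsilon(1+s/m),\qquad\|\beta\|_{L^s}\le C\kappa(1+s/m).\tag{5}$$

Expanding the exponential yields $\mathbb Ee^{\lambda\eta/\varepsilon}\le C^{1+\lambda}$ for $0\le\lambda\le cm$. For small $c_0$ and $|t|\le L\tau$, it follows that $\|e^{3\eta|t|}\|_{L^{24}}\le C^L$.

Let $(y(t);x(t))=e^{\mathrm it\mathcal S}(y_0;x_0)$, with $y$ the large component. The vector $(\Pi y;\,x;\,\eta^{-1}\Xi'^\top(I-\Pi)y)$ solves a linear differential equation with generator

$$\mathrm i\begin{pmatrix}0&\Sigma_0+\Pi\Xi&0\\(\Sigma_0+\Pi\Xi')^\top&0&\eta I\\0&\eta^{-1}\Xi'^\top(I-\Pi)\Xi&0\end{pmatrix}.$$

The displayed matrix is within $2\eta$ of a real symmetric one. The norm of the solution therefore grows by at most $e^{2\eta|t|}$. Also $(I-\Pi)\dot y=\mathrm i(I-\Pi)\Xi x$. With $A_0=\|x_0\|+\|\Pi y_0\|+\|\Xi'^\top(I-\Pi)y_0\|/\varepsilon$, we obtain

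$$\|x(t)\|\le e^{2\eta|t|}A_0,\qquad\|y(t)\|\le\|y_0\|+\beta e^{3\eta|t|}A_0.\tag{6}$$

The same holds for $\mathcal S^\top$. Taking $x_0=0$ in both cases shows that the off-diagonal blocks of $e^{\mathrm it\mathcal S}$ have norm at most $\beta e^{2\eta|t|}$.

Now put $\varepsilon_*=(qm)^{1/4}/\sqrt n\le\varepsilon$ and $A=\sqrt\mu+\varepsilon_*$. By (3),

$$(1+\|h\|)\varepsilon_*\le\varepsilon_*+Cc_0\sqrt\mu\le CA.$$

For the initial vector $u_2$, the $L^{24}$ norms of $A_0$ and $\|y_0\|$ are at most $CA$ and $C\kappa A$. There are three cases.

- If $u_2=h/\tau$, it lies in the small summand or in the range of $\Pi$, and (3) applies.
- If $u_2=\zeta_2$ and $q<p$, then $A_0=\|\zeta_2\|$. Use (3), (4) and $\varepsilon_*=\sqrt{q/n}$.
- If $u_2=\zeta_2$ and $q\ge p$, then $\varepsilon_*=\varepsilon$, and $\Xi'=\Xi_1$ is independent of $\zeta_2$. Conditioning on $\zeta_2$, (4) bounds $\Xi'^\top(I-\Pi)\zeta_2$ by $C(1+\|h\|)\varepsilon^2$ in $L^{24}$. The other terms follow from (3) and (4).

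Let $\kappa_Z=(q/m)^{1/4}$ and $\kappa_X=(p/m)^{1/4}$, so that $\kappa_Z\kappa_X=\kappa$. By (6) and Hölder's inequality, the $\mathbb C^q$ and $\mathbb C^p$ components of $e^{\mathrm it\mathcal S}u_2$ have $L^8$ norms at most $C^L\kappa_ZA$ and $C^L\kappa_XA$. By symmetry the same is true of $e^{\mathrm it\mathcal S^\top}u_1$. In particular, $F_t$ is square integrable.

**Step 4: the variance.** Add an independent patient $(w,Y,X,Z)$ to batch 2. This replaces $\mathcal S$ by $\tilde{\mathcal S}=\mathcal S+(w/N)ZX^\top$. It adds $(w/N)\xi Z$ to $u_2$, where $\xi$ is $Y-h^\top X$ or $0$. Put $g(t)=u_1^\top e^{\mathrm it\tilde{\mathcal S}}Z$. By Duhamel's formula, $F_t$ changes by

$$\frac wN\Big(g(t)\xi+\mathrm i\int_0^tg(t')\,X^\top e^{\mathrm i(t-t')\mathcal S}u_2\,dt'\Big),$$

and

$$g(t)=u_1^\top e^{\mathrm it\mathcal S}Z+\mathrm i\int_0^t\big(u_1^\top e^{\mathrm it'\mathcal S}Z\big)\,\frac wN X^\top e^{\mathrm i(t-t')\tilde{\mathcal S}}Z\,dt'.$$

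The $L^s$ norm of $\|X\|\|Z\|/N$ is at most $C\varepsilon^2(1+s/m)$, and that of $\|\Xi_b\|$ is at most $C(1+s/m)$. Hence (5) also holds for $\tilde{\mathcal S}$.

The off-diagonal bound now gives $\|(w/N)X^\top e^{\mathrm it\tilde{\mathcal S}}Z\|_{L^8}\le C^L\varepsilon^2\kappa\le C^L\varepsilon$. The new patient is sub-Gaussian and independent of $\mathcal S,u_1,u_2$. So $\|g(t)\|_{L^4}\le C^L\kappa_ZA$, and the change in $F_t$ has $L^2$ norm at most

$$\frac{C^L}n\,\kappa_ZA\,(1+\|h\|+\tau\kappa_XA).$$

Batch 1 is handled by transposition. Since $\kappa_Z/\sqrt n=\varepsilon_*/\sqrt m$ and $\tau\kappa/\sqrt n=c_0/\sqrt m$, the Poincaré inequality gives

$$\operatorname{sd}(F_t)\le\frac{C^L}{\sqrt m}(\sqrt\mu+\varepsilon_*)(\varepsilon_*+c_0\sqrt\mu)\le\frac{C^L}{\sqrt m}\Big(c_0\mu+\frac{\varepsilon_*^2}{c_0}\Big).$$

Finally, $\varepsilon_*^2/\sqrt m=\sqrt q/n$. ∎

### A.2. Proof of Theorem 1

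#### A.2.1. Intuition

Every polynomial $R$ with $R(0)=1$ gives an upper bound $\|R(G)v\|$ on $\Delta$. Under the null, a polynomial of degree $r$ can vanish on all nonzero eigenvalues of $G$. Small roots produce large coefficients, however, and these amplify the noise. We place roots on the large eigenvalues and use a Chebyshev polynomial for the small ones.

#### A.2.2. Proof

**Validity.** By Markov's inequality, the batch sizes sum to more than $n$ with probability at most $\alpha/4$. Fix $c_0$ so small that Lemma 1 and Chebyshev's inequality give $|\hat\mu-\mu|\le\mu/2+C\sqrt q/n$ with probability at least $1-\alpha/4$. On this event, $\hat\omega$ is within a constant factor of $\omega=\mu/\sqrt m+\sqrt q/n$.

Let $H_k=(\mu_{k,i+j})_{0\le i,j\le k}$. Lemma 1 also gives $\|\hat H_k-H_k\|_F\le C^k\omega$, except with probability $2^{-k}\alpha/4$. For large $\Lambda$, with probability at least $1-\alpha$,

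$$H_k\preceq\hat H_k+\Lambda^k\hat\omega I\preceq H_k+C^k\omega I\qquad\text{for all }1\le k\le\ell.\tag{7}$$

For $R(\lambda)=\sum_{j\le k}a_j\lambda^j$ with $a_0=1$, we have $a^\top H_ka=v^\top R(G)^2\varphi(G)^{2k+1}v\ge\Delta^2$. This proves part 1.

**A bound under the null.** Let $v=\Sigma h$ with $\|h\|\le B$. Let $x_1\le\dots\le x_r$ be the nonzero singular values of $\tau\Sigma$, padded with zeros. Then $\tau^2\mu\le12B^2\min(1,x_r^2)$ and $\tau^2\sqrt q/n=c_0^2/\sqrt p$. On the event (7), every such $R$ satisfies

$$\frac{\tau^2\hat\Delta^2}{B^2}\le\max_i\,x_i^2R(x_i^2)^2\varphi(x_i^2)^{2k+1}+C^k\|a\|^2\Big(\frac{\min(1,x_r^2)}{\sqrt m}+\frac1{\sqrt p}\Big).\tag{8}$$

We take $R(\lambda)=\prod_{j\le k}(1-\lambda/t_j^2)$, so that $\|a\|\le\prod_j(1+t_j^{-2})$. Suppose that $t_j\ge ju/k$ for all $j$ and that $\lambda\ge u^2$. Since $k^k/k!\le e^k$,

$$\prod_{j\le k'}(1+\lambda/t_j^2)\le e^{2k}(2\lambda/u^2)^{k'}\qquad\text{for }k'\in\{k-1,k\}.\tag{9}$$

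Define the *Chebyshev roots of degree $i$ and height $\delta$* by $t_j=(2i+1)\delta\sin\frac{j\pi}{2i+1}$ for $1\le j\le i$. They satisfy $t_j\ge2j\delta$, and

$$x\prod_{j\le i}(1-x^2/t_j^2)=\delta\sin\Big((2i+1)\arcsin\frac x{(2i+1)\delta}\Big)\qquad\text{for }|x|\le(2i+1)\delta.\tag{10}$$

**Arbitrary rank.** Take $u=20$ and the Chebyshev roots of degree $k$ and height $u/k$. For $x_i\le u$, (10) bounds the term in the maximum in (8) by $u^2/k^2$. For $x_i>u$, (9) and $\varphi(\lambda)\le12/\lambda$ bound it by $12(24e^2/u^2)^{2k}\le12\cdot4^{-k}$.

By (9) at $\lambda=u^2$, we also have $\|a\|\le C^k$. So the right side of (8) is at most $C/k^2+C^k/\sqrt m$. Choosing $k=\max(1,\lfloor c\ell\rfloor)$ gives $\hat\Delta\le CB\varepsilon/\ell$.

**Rank at most $r$.** Let $u=C_1\rho_r$, where $C_1$ is a large constant. If $r>\ell$ or $u>1$, then $\rho_r\ge c$ and the preceding bound proves part 2. Otherwise take $k=r$ and $\delta=u/r$.

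Let $i$ be the largest index with $x_i\le(2i+1)\delta$, or $i=0$ if there is none. For $j\le i$, use the Chebyshev roots of degree $i$ and height $\delta$. For $j>i$, put $t_j=x_j$. Then $t_j\ge ju/r$ for every $j$, and $t_r\ge x_r/2$.

The polynomial $R$ vanishes at $x_j^2$ for $j>i$. At the remaining points, its factors with $j>i$ lie in $[0,1]$. By (10), the first term of (8) is at most $u^2/r^2$.

Since $t_r\ge\max(u,x_r/2)$, we have $(1+t_r^{-2})^2\min(1,x_r^2)\le16/u^2$. Applying (9) at $\lambda=1$ gives

$$\|a\|^2\le C^ru^{-4r},\qquad\|a\|^2\min(1,x_r^2)\le C^ru^{2-4r}.$$

Now $m^{-1/2}\le\rho_r^{4r}$ and $p^{-1/2}\le\rho_r^{4r+2}$. The second term of (8) is therefore at most $C^rC_1^{-4r}u^2$, with $C$ independent of $C_1$. For large $C_1$ this is at most $u^2/r^2$. Hence $\hat\Delta\le CB\varepsilon\rho_r/r$. ∎

### A.3. Proof of Theorem 2

#### A.3.1. Intuition

We link the outcome to a chain of random directions $Y-U_1-V_1-U_2-\dots-U_k-V_k$, alternating between instruments and regressors. If the chain ends at a regressor, the equations can be solved one after another. One more instrument $U_{k+1}$ makes them inconsistent.

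To notice the extra link, a statistic must travel to the end of the chain and back, crossing $4k+2$ links. With $d$ proxies of each kind and links of strength $s/\sqrt n$, the signal is $s^{4k+2}$ and the noise is $d^{(4k+1)/2}$. This suggests the exponent. The proof uses a prior under which all the random directions can be integrated out in closed form.

#### A.3.2. Proof

Let $k=\min(r,\lfloor\ell\rfloor)$ and $\alpha'=\alpha/10$. Then $k\le p$ and $k+1\le q$. If $k<r$, then $\rho_k\ge e^{-1/4}$. So it suffices to produce a violation of order $\varepsilon\rho_k/k$.

We need one fact about Gaussian matrices. Consider a centered Gaussian $d\times j$ matrix, with $j\le\min(d,2+\log d)$, whose entries have joint covariance between $I/2$ and $2I$. There is a constant $c_*\in(0,1/2)$ such that

$$\text{its singular values lie in }[\,2c_*\sqrt d,\ \sqrt d/(2c_*)\,]\text{ with probability at least }1-\alpha'.\tag{11}$$

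For large $d$ this follows from Markov's inequality. Indeed, the Gram matrix has mean between $dI/2$ and $2dI$, and each of its entries has variance at most $8d$. For the finitely many other sizes, the density is at most a constant times that of $N(0,2I)$, under which the matrix almost surely has full rank.

**Step 1: two families of laws.** Let $\mathcal G$ be the set of pairs $U\in\mathbb R^{q\times(k+1)}$, $V\in\mathbb R^{p\times k}$ for which all singular values of $U/\sqrt q$ and $V/\sqrt p$ lie in $[c_*,1/c_*]$. Write $U_i,V_i$ for their columns. Put

$$\rho=c_1\rho_k,\qquad t=\rho\,(pq)^{-1/4},\qquad b=c_*t\sqrt{p/k}.$$

The small constant $c_1$ is chosen last, and the constants $C$ below do not depend on it. Note that $t^2\sqrt{pq}=\rho^2$ and $b^2\le\rho^2\sqrt{p/q}$.

For $j\in\{0,1\}$, let $T_j$ be the $(k+1)\times k$ matrix with entries $t$ at $(i,i)$ for $i\le k$ and at $(i+1,i)$ for $i<k$. Its entry at $(k+1,k)$ is $jt/\sqrt k$, and all other entries are zero. Set

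$$S=UT_jV^\top/\sqrt n,\qquad\xi=bU_1/\sqrt n,\qquad\bar S=[S,\ \xi].$$

On $\mathcal G$ we have $\|\bar S\|\le C\rho\varepsilon\le\varepsilon/4$. Give one observation the density proportional to

$$\exp\big\{-\tfrac12(\|x\|^2+\|z\|^2+y^2)+z^\top(Sx+\xi y)\big\}.$$

This Gaussian law has covariance at most $\frac43I$, so it lies in $\mathcal P$. It satisfies $[\Sigma,\ v]=(I-\bar S\bar S^\top)^{-1}\bar S$. In particular, $\operatorname{rank}\Sigma=k$.

For $j=0$, the vector $g=(b/t)(1,-1,1,\dots)^\top\in\mathbb R^k$ solves $T_0g=be_1$. Thus $h=V(V^\top V)^{-1}g$ solves $\Sigma h=v$, and $\|h\|\le1$.

For $j=1$, take the vector in $\mathbb R^{k+1}$ with alternating signs and magnitudes $1,\dots,1,\sqrt k$. It is orthogonal to the columns of $T_1$ and has norm $\sqrt{2k}$. Since $(I-\bar S\bar S^\top)^{-1}\succeq I$,

$$\Delta\ge\min_h\|\xi-Sh\|\ge c_*\sqrt{\frac qn}\,\frac b{\sqrt{2k}}=\frac{c_*^2\,\rho\,\varepsilon}{\sqrt2\,k}.$$

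**Step 2: the priors.** We distinguish Case I, where $p\le q$, from Case II, where $q<p$. Define

$$Q_j=\|U\|_F^2+\|V\|_F^2+\begin{cases}q\|VT_j^\top\|_F^2&\text{in Case I},\\ p\|UT_j\|_F^2+b^2\|U_1\|^2&\text{in Case II}.\end{cases}$$

Prior $j$ has density proportional to $\mathbf 1_{\mathcal G}\det(I-\bar S\bar S^\top)^{-n/2}e^{-Q_j/2}$.

Stack the observations as the rows of $\mathbf X,\mathbf Z,\mathbf y$, and let $A=\mathbf Z^\top\mathbf X/\sqrt n$. The determinant in the prior cancels the normalizer of the likelihood. So the joint law $\mathbb P_j$ of parameters and data is the normalized restriction to $\mathcal G$ of the measure $\mathbb M_j$ with density

$$\exp\big\{-Q_j/2+\operatorname{tr}(U^\top AVT_j^\top)+b\,U_1^\top\mathbf Z^\top\mathbf y/\sqrt n\big\}.$$

The reference measure is Lebesgue measure for $(U,V)$ times standard Gaussian measure for the data.

Let $J=A^\top A-qI$ in Case I and $J=AA^\top-pI$ in Case II. Define the event

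$$\mathcal E=\big\{\|\mathbf X\|,\|\mathbf Z\|\le C\sqrt n,\quad\|\mathbf Z^\top\mathbf Z/n-I\|\le C\sqrt{q/n},\quad\|J\|\le C\sqrt{pq}\big\}.$$

For large $C$, this event has probability at least $1-\alpha'$ under each parameter in $\mathcal G$, and also under $\bar S=0$. To see this, note that the covariances of $X$ and $Z$ are within $\varepsilon^2\le\sqrt{m/n}$ of the identity. The sample covariance bound then handles every condition except the one on $J$.

For $J$ in Case I, split $Z$ into its part in the column space of $U$ and its orthogonal part. The latter is standard Gaussian and independent of $X$. The first part contributes a block of $A$ of norm at most $\sqrt n\|\Sigma\|+C\sqrt p\le C(pq)^{1/4}$. Given $\mathbf X$, the second contributes $q-k-1$ independent rows with covariance $\mathbf X^\top\mathbf X/n$. Their Gram matrix is within $C\sqrt{pq}+Cq\sqrt{p/n}\le C\sqrt{pq}$ of $qI$. In Case II, split $X$ along the columns of $V$ instead.

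On $\mathcal E$ we also have $\|A\|\le C\sqrt{\max(p,q)}$ and $\|A\|_F\le C\sqrt{pq}$.

**Step 3: Gaussian integration.** Fix $(\mathbf X,\mathbf Z)\in\mathcal E$. Under $\mathbb M_j$, the log density is a quadratic form in $(U,V,\mathbf y)$.

In Case I, integrate out $U$. The blocks $(\mathbf y,V_1,\dots,V_k)$ then have precision $I-K_j$. The $V$ part of $K_j$ is $T_j^\top T_j\otimes J$. Its $(\mathbf y,\mathbf y)$ block is $b^2\mathbf Z\mathbf Z^\top/n$, and its $(\mathbf y,V_1)$ block is $bt\,\mathbf ZA/\sqrt n$.

In Case II, integrate out $V$ and $\mathbf y$. The blocks $(U_1,\dots,U_{k+1})$ then have precision $I-K_j$, where

$$K_j=T_jT_j^\top\otimes J+b^2\,e_1e_1^\top\otimes(\mathbf Z^\top\mathbf Z/n-I).$$

In both cases $K_j$ is block tridiagonal with $k+1$ diagonal blocks, and $\|K_j\|\le C\rho^2\le1/2$. Hence $\mathbb M_j(\mathcal E)$ is finite. Let $\mathbb Q_j$ be the normalized restriction of $\mathbb M_j$ to $\mathcal E$.

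We claim that $\mathbb Q_j(\mathcal G)\ge1-3\alpha'$. In Case I, (11) applies to $V$. The matrix $U$ is a standard Gaussian matrix plus the shift $AVT_j^\top+b\mathbf Z^\top\mathbf y e_1^\top/\sqrt n$. We have $\mathbb E\|\mathbf Z^\top\mathbf y\|^2/n\le Cq$. So, outside a further event of probability $\alpha'$, the shift has norm at most $C\rho\sqrt q\le c_*\sqrt q$. Applying (11) to the Gaussian part proves the claim.

In Case II, (11) applies to $U$. The matrix $V$ is standard Gaussian plus $A^\top UT_j$, a shift of norm at most $C\rho\sqrt p$. The same argument applies.

Conditioning either $\mathbb P_j$ or $\mathbb Q_j$ on $\mathcal G\cap\mathcal E$ gives the same law. Therefore $\operatorname{TV}(\mathbb P_j,\mathbb Q_j)\le4\alpha'$, and it remains to compare the data under $\mathbb Q_0$ and $\mathbb Q_1$.

**Step 4: the outcome given the proxies.** The difference $K_1-K_0$ has $t^2J/k$ as its last diagonal block. In Case II it also has $t^2J/\sqrt k$ in positions $(k,k+1)$ and $(k+1,k)$. All other blocks vanish.

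Expand $(I-K_j)^{-1}=\sum_iK_j^i$. By tridiagonality, the first diagonal blocks of $K_0^i$ and $K_1^i$ agree for $i<2k+1$ in Case I and for $i<2k$ in Case II. The difference between the two covariances of the first block has rank at most $m$. In Case I this follows from the resolvent identity, and in Case II the block has size $m$.

Centered Gaussian laws with covariances at least $I/2$ are at total variation distance at most $C$ times the Frobenius distance of their covariances. In Case I, the distance between the conditional laws of $\mathbf y$ is thus at most $\sqrt p\,(C\rho^2)^{2k+1}$.

In Case II, both hypotheses give $\mathbf y=b\mathbf ZU_1/\sqrt n+N(0,I)$. We may compare the laws of $U_1$, or compare the covariances of $\mathbf y$ directly. Using $b^2\le\rho^2\sqrt{p/q}$, the distance is at most

$$\min\big\{\sqrt q\,(C\rho^2)^{2k},\ \ \sqrt p\,(C\rho^2)^{2k+1}\big\}.$$

Recall (1), and note that $\rho_k=p^{-1/(8k+4)}$ in Case I. In both cases the distance is at most $Cc_1^2$ for small $c_1$.

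**Step 5: the proxies.** Under $\mathbb Q_j$, the density of $(\mathbf X,\mathbf Z)$ relative to standard Gaussian measure is proportional to $\mathbf 1_{\mathcal E}e^{L_j}$, where $L_j=-\frac12\log\det(I-K_j)$. We bound Lipschitz constants on $\mathcal E$ with respect to the Frobenius distance.

The map $(\mathbf X,\mathbf Z)\mapsto A$ is $C$-Lipschitz in Frobenius norm. The trace norm of a product is at most the product of the Frobenius norms. Hence, in trace norm:

- $t^2J$ has Lipschitz constant at most $Ct^2\sqrt{pq}=C\rho^2$;
- $b^2\mathbf Z\mathbf Z^\top/n$ and $b^2\mathbf Z^\top\mathbf Z/n$ have constant at most $Cb^2\sqrt{q/n}\le C\rho^2$;
- $bt\,\mathbf ZA/\sqrt n$ has constant at most $Cbt\sqrt q\le C\rho^2$.

The function $K\mapsto\log\det(I-K)$ is $2$-Lipschitz in trace norm on $\{\|K\|\le1/2\}$. There are $O(k)$ nonzero blocks, so $L_0$ has Lipschitz constant at most $Ck\rho^2\le k$.

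The determinant identities for a low-rank update and a Schur complement give $L_1-L_0=-\frac12\log\det(I-F)$, where

$$F=\frac{t^2}kJ\Gamma\quad\text{(Case I)},\qquad F=\frac{t^2}kJ+\frac{t^4}kJ\Gamma J\quad\text{(Case II)}.$$

Here $\Gamma$ is the diagonal block of $(I-K_0)^{-1}$ belonging to $V_k$ in Case I and to $U_k$ in Case II.

By the Neumann series, the $(i,i')$ block of $(I-K_0)^{-1}$ has norm at most $2^{1-|i-i'|}$. Summing over blocks in the resolvent identity shows that $\Gamma$ is $C\rho^2$-Lipschitz in trace norm, with no factor of $k$. So $L_1-L_0$ has Lipschitz constant at most $\lambda=C\rho^2/k$.

Extend $L_0$ and $L_1-L_0$ to the whole space with the same Lipschitz constants. Center the extensions under standard Gaussian measure and call them $L$ and $f$. The events $\mathcal E$ and $\{L\ge-2k\}$ each have Gaussian probability at least $3/4$. The Gaussian integral of $\mathbf 1_{\mathcal E}e^L$ is therefore at least $e^{-2k}/2$.

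The functions $L\pm kf/\lambda$ are $2k$-Lipschitz, so Gaussian concentration gives

$$\mathbb E_{\mathbb Q_0}e^{k|f|/\lambda}\le4e^{2k+2k^2}\le e^{6k^2}.$$

By Jensen's inequality, $\mathbb E_{\mathbb Q_0}e^{|f|}\le e^{6k\lambda}\le e^{C\rho^2}$. The Kullback–Leibler divergence between the two laws of $(\mathbf X,\mathbf Z)$ is thus

$$\log\mathbb E_{\mathbb Q_0}e^f-\mathbb E_{\mathbb Q_0}f\le C\rho^2.$$

Pinsker's inequality bounds their total variation distance by $Cc_1$.

Together, Steps 3–5 bound the distance between the two distributions of the data by $8\alpha'+Cc_1$. This is at most $\alpha$ for small $c_1$. ∎

### A.4. Proofs of Corollary 1 and Proposition 1

*Corollary 1.* The size and power statements are the two parts of Theorem 1. For the converse, the rejection probability of a test differs by at most $\alpha$ between the two mixtures of Theorem 2. So does the probability that a given statistic is at least $c\delta_r$. Averaging over the priors gives both claims. ∎

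*Proposition 1.* Under a null law from Theorem 2, the cross-covariance of $Z$ with $(X;Y)$ has rank $k\le r$. In canonical coordinates there are $k$ correlated pairs, and each pair can be generated from one shared Gaussian factor. This gives a standard Gaussian $M\in\mathbb R^k$, jointly Gaussian with the observation, such that $Z\perp(X,Y)\mid M$. Since $\Sigma=\operatorname{Cov}(Z,M)\operatorname{Cov}(M,X)$ has rank $k$, both factors have rank $k$.

For the primal, add an independent fair coin $D$ under both priors. The null laws then satisfy the causal model with $\theta=0$. The violation and the total variation distance are unchanged.

For the dual, use the generic instrument as the proxy $X$ of [1] and the generic regressor as the proxy $Z$. Let $D$ be the sign of the generic outcome, and let the diagnosis be an independent coin. Under the null, $X\perp(Z,D)\mid M$, and $\mathbb E[X\mid M]$ is linear with full column rank. Generate $D$ first, then $M$ from $D$, then $Z$ from $(D,M)$ and $X$ from $M$. This realizes the causal model with $\theta=0$.

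The generic outcome has variance between $1$ and $4/3$. Taking its sign therefore multiplies $v$ by a factor in $[1/2,1]$, and the law stays in $\mathcal P$. So the null solutions still have norm at most one, and the violation falls by at most half. Applying the same map under both priors cannot increase total variation distance. ∎
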